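\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\fes}{\operatorname{fes}}
\newcommand{\tpathdel}{\textsc{$T$-path-Deletion}\xspace}
\newcommand{\mtpathdel}{\textsc{$T$-path-Deletion with False Promises}\xspace}
\newcommand{\defbox}[2]{\begin{center}\fbox{\parbox{0.94\textwidth}{\textbf{#1}\par\smallskip #2}}\end{center}}

\title{How to shrink the task graph of a present-biased agent?\\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the planning model of Kleinberg and Oren, a present-biased agent walks through an acyclic graph of tasks and may change plans or give up on the way. Belova, Dementiev, Fomin, Golovach, and Ignatiev (2024) studied how a principal can lead the agent through prescribed tasks by deleting few arcs. For the version in which the promised reward may depend on the vertex, they reduced every instance in polynomial time to an equivalent one with at most $8f+3$ vertices and $9f+2$ arcs, where $f$ is the feedback edge number. For rational data and a fixed bias parameter, they obtained a polynomial kernel.

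We give a shorter proof of their theorem, with the better bounds $4f+2$ and $5f+1$. Correctness follows from describing each stretch without choices by a single inequality, and the size bound is a sum of degrees. As in the original proof, the numbers are shortened by a theorem of Frank and Tardos.
\end{abstract}

\section{Introduction}

A person with \emph{present bias} feels today's effort in full and discounts all later effort. Such a person can start a project in good faith and drop it when a demanding step comes due. Following Akerlof~\cite{Akerlof}, Kleinberg and Oren~\cite{KO} described this behavior as a walk in a graph of tasks. Most steps of a long project may offer no alternatives, and one would like to merge them. The obstacle is that each of these steps is still an occasion to quit. A small example shows how to get around it.

\medskip\noindent\textbf{An example without choices.}
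Carol must do three consecutive tasks $xa$, $ab$, $bz$, of costs $1$, $6$, $1$. After that, the cheapest way to finish her project costs $d$. She halves everything that lies in the future, including her reward of $20$. So she continues at $x$, $a$, and $b$, respectively, if
\[
1+\tfrac12(7+d)\le 10,\qquad 6+\tfrac12(1+d)\le 10,\qquad 1+\tfrac12 d\le 10.
\]
These conditions say $d\le 11$, $d\le 7$, and $d\le 18$. Her supervisor can change $d$ by cancelling later tasks, but only the condition $d\le 7$ will ever matter. A single task $xz$ of cost $8$, with a reward of $23$ promised at $x$, has the same total cost and imposes the same condition.

We now define the model, allowing the promise to vary as in~\cite{BDFGI}.

\defbox{The model}{A model $M=(G,w,s,t,\beta,r)$ consists of a directed acyclic graph $G$, arc weights $w\colon E(G)\to\mathbb{Q}_{\ge0}$, a start $s$, a target $t$, a rational bias parameter $0<\beta\le1$, and promised rewards $r\colon V(G)\to\mathbb{Q}_{\ge0}$.}

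For a path $P$ with arcs $e_1,\dots,e_h$, we write $w(P)$ for its total weight and
\[
\zeta(P)=w(e_1)+\beta\bigl(w(e_2)+\dots+w(e_h)\bigr)
\]
for its \emph{perceived cost}. At a vertex $v\ne t$, the agent looks for a $v$-$t$ path $P$ minimizing $\zeta(P)$. She quits if there is no such path or if $\zeta(P)>\beta r(v)$. Otherwise she crosses the first arc of $P$ and plans anew. Ties are resolved by a fixed order on the arcs leaving $v$, for instance the one given by a topological order of their heads. She \emph{follows} an $s$-$t$ path if, starting at $s$, she crosses all its arcs.

\medskip\noindent\textbf{The principal's problem.}
The following problem is due to Belova et al.~\cite{BDFGI}. Its restriction to constant functions $r$ is called \tpathdel.

\defbox{\normalfont\mtpathdel}{\textbf{Input:} A model $M$, a set $T\subseteq E(G)$, and an integer $k\ge0$.\\
\textbf{Task:} Decide whether there is a set $D$ of at most $k$ arcs such that in $G-D$ the agent follows an $s$-$t$ path containing every arc of $T$.}

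\medskip\noindent\textbf{Parameterized complexity.}
The \emph{feedback edge number} $\fes(G)$ is the least number of edges that must be removed from the underlying undirected graph of $G$ to leave a forest. Parallel arcs, if present, count separately. This number does not grow when we pass to a subgraph, and it equals $|E(G)|-|V(G)|+1$ for weakly connected $G$. A \emph{polynomial kernel} for this parameter is a polynomial-time algorithm that turns each instance into an equivalent one, that is, one with the same answer, whose bit size is polynomial in $\fes(G)$. See~\cite{Cygan} for background.

\medskip\noindent\textbf{Our contribution.}
We reprove the kernelization theorem of Belova et al.~\cite[Theorem~8]{BDFGI}. Theorem~\ref{thm:kernel} has the same hypotheses as theirs, including a fixed $\beta$ for the bound on the bit size. It replaces their bounds of $8\fes(G)+3$ vertices and $9\fes(G)+2$ arcs by $4\fes(G)+2$ and $5\fes(G)+1$.

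The original proof repeatedly contracts two arcs into one. It checks this rule separately in each direction and for each of two candidate rewards. It then bounds the irreducible graph by choosing a spanning tree and counting in turn its leaves, its vertices of high degree, and its vertices of degree two. We arrive at the same reduced graph without either argument. We name in advance the vertices that stay, and their number is read off from the sums of the in-degrees and out-degrees. Between two consecutive such vertices, all conditions for continuing are upper bounds on one distance, as in Carol's project. Keeping the least of these bounds settles both directions at once, for a stretch of any length.

\medskip\noindent\textbf{Related work.}
The idea of compensating for a contraction by a false promise belongs to~\cite{BDFGI}, and for a path of two arcs our formula~\eqref{eq:new} is the one in their Rule~3. We also keep their first and last steps, namely discarding useless vertices and applying the theorem of Frank and Tardos~\cite{FT} in the manner of Etscheid et al.~\cite{EKMR}. Earlier, Bazgan et al.~\cite{Bazgan} contracted paths to reduce \textsc{Shortest Path Most Vital Edges} to $5\fes(G)+2$ vertices. The degree identity~\eqref{eq:degrees} is folklore; it underlies McCabe's computation of the cyclomatic number of a program from its decision points~\cite{McCabe}.

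Belova, Dementiev, Ignatiev, and Sagunov~\cite{BDIS} continued the study of the principal's problem for treewidth, vertex cover, and other parameters. Conditions (C) and (R) below, which unfold the definition of the agent, also appear in their work.

\section{Compress by Marking}

In this section we prove the kernelization theorem. We first restate the agent's rule in terms of distances. Fix $D\subseteq E(G)$, and let $d(v)$ be the least weight of a $v$-$t$ path in $G-D$, or $\infty$ if there is none. Among the paths to $t$ that begin with an arc $uv$, the least perceived cost is $w(uv)+\beta d(v)$. Hence the agent follows an $s$-$t$ path of $G-D$ if and only if each of its arcs $uv$ satisfies a choice condition and a reward condition:
\begin{itemize}
\item[(C)] among the arcs of $G-D$ leaving $u$, the arc $uv$ is the first that minimizes $w(uv)+\beta d(v)$;
\item[(R)] $w(uv)+\beta d(v)\le\beta r(u)$.
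\end{itemize}

We use one external result, and only to bound the length of the numbers.

\begin{proposition}[Frank and Tardos~\cite{FT}]\label{prop:FT}
From $x\in\mathbb{Q}^m$ and a positive integer $N$ one can compute in polynomial time a vector $\bar x\in\mathbb{Z}^m$ such that $\|\bar x\|_\infty\le 2^{4m^3}N^{m(m+2)}$ and $\operatorname{sign}(b\cdot\bar x)=\operatorname{sign}(b\cdot x)$ whenever $b\in\mathbb{Z}^m$ and $\|b\|_1\le N-1$.
\end{proposition}

\begin{theorem}\label{thm:kernel}
An instance of \mtpathdel with graph $G$ can be transformed in polynomial time into an equivalent instance with the same $\beta$, at most $4\fes(G)+2$ vertices, and at most $5\fes(G)+1$ arcs. Moreover, for every fixed rational $\beta\in(0,1]$, the problem with rational weights and rewards has a kernel of $\Oh((\fes(G)+1)^4)$ bits.
\end{theorem}

\begin{proof}
If $G$ has no $s$-$t$ path, or some arc of $T$ lies on no such path, output a no-instance consisting of two isolated vertices. Otherwise discard all vertices and arcs that lie on no $s$-$t$ path. The agent never considers them, whichever arcs are deleted. Now $s$ is the only source, $t$ is the only sink, and $f=|E(G)|-|V(G)|+1$ is at most the feedback edge number of the input.

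\medskip\noindent\textbf{Construction.}
Call a vertex of out-degree at least two a \emph{fork}. \emph{Mark} $s$, $t$, the forks, their out-neighbors, and the vertices of in-degree at least two. Every unmarked vertex has in-degree and out-degree one. So $E(G)$ splits uniquely into \emph{segments}, that is, paths with two marked ends and no marked inner vertex.

Let $G'$ be the graph on the marked vertices with one arc $v_0v_h$ for each segment $Q=v_0\cdots v_h$, and put
\begin{equation}\label{eq:new}
w'(v_0v_h)=w(Q),\quad r'(v_0)=\frac{w(Q)}{\beta}+\lambda(Q),
\quad\text{where }\ \lambda(Q)=\min_{0\le i<h}\Bigl(r(v_i)-\frac{\zeta(v_i\cdots v_h)}{\beta}\Bigr).
\end{equation}
Put also $r'(t)=r(t)$. Only a fork $v_0$ starts several segments. These are single arcs, so they all give $r'(v_0)=r(v_0)$, and we keep their tie-breaking order. Thus $r'$ is well defined. It is nonnegative because $\zeta(v_i\cdots v_h)\le w(Q)$. The construction creates no directed cycles and no new parallel arcs, and integer weights stay integer.

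For $X\subseteq E(G)$, let $X'$ be the set of arcs of $G'$ whose segments contain an arc of $X$. The new instance consists of the model $(G',w',s,t,\beta,r')$, the set $T'$, and the integer $k$. It is computable in polynomial time.

\medskip\noindent\textbf{Size.}
Counting the arcs of $G$ by their tails and by their heads gives
\begin{equation}\label{eq:degrees}
\sum_{v\ne t}\bigl(\deg^{+}(v)-1\bigr)=f=\sum_{v\ne s}\bigl(\deg^{-}(v)-1\bigr),
\end{equation}
and all terms are nonnegative. A fork of out-degree $\delta$ accounts for at most $\delta+1\le3(\delta-1)$ marks, so all forks together account for at most $3f$. At most $f$ vertices have in-degree two or more. Hence $|V(G')|\le4f+2$. We have lost equally many arcs and vertices, so $|E(G')|=|V(G')|-1+f\le5f+1$.

\medskip\noindent\textbf{Equivalence.}
A path $P$ between marked vertices is a concatenation of segments. Therefore $P\mapsto P'$ is a weight-preserving bijection from these paths to the paths of $G'$. Furthermore, $P$ contains $T$ exactly when $P'$ contains $T'$, and $P$ avoids a set of arcs $D$ exactly when $P'$ avoids $D'$.

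\begin{claim}\label{cl:same}
Let $D\subseteq E(G)$ and let $P$ be an $s$-$t$ path avoiding $D$. The agent follows $P$ in $G-D$ if and only if she follows $P'$ in $G'-D'$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:same}]
By the bijection, a marked vertex $v$ has the same distance $d(v)$ to $t$ in $G-D$ and in $G'-D'$. Condition (C) can fail only at a fork. There the two graphs have the same outgoing arcs, with the same weights, order, and marked heads. So (C) holds along $P$ if and only if it holds along $P'$.

For (R), take a segment $Q=v_0\cdots v_h$ of $P$. Its inner vertices have out-degree one, so (R) for the arc $v_iv_{i+1}$ reads $\zeta(v_i\cdots v_h)+\beta d(v_h)\le\beta r(v_i)$. By~\eqref{eq:new},
\[
\text{(R) holds along }Q\iff d(v_h)\le\lambda(Q)\iff w'(v_0v_h)+\beta d(v_h)\le\beta r'(v_0).
\]
The last inequality is (R) for the arc of $P'$ that replaces $Q$.
\end{proof}

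We always have $|D'|\le|D|$. Also, every set of arcs of $G'$ equals $D'$ for some $D$ of the same size: take one arc from each of its segments. So the two instances are equivalent, which proves the first assertion.

\medskip\noindent\textbf{Numbers.}
Let $\beta=p/q$ with fixed integers $0<p\le q$. List the values of $w'$ and $r'$ in a vector $x$ of length $m\le9f+3$, and replace it by the vector $\bar x$ of Proposition~\ref{prop:FT} for $N=qm+1$. The entries keep their signs, so they remain nonnegative. In any subgraph of $G'$, the agent's action at $v$ is determined by the tie-breaking order and by comparisons among the number $q\beta r'(v)$ and the numbers $q\zeta(P)$ for $v$-$t$ paths $P$. Each of these numbers is a linear form in $x$ with coefficients in $\{0,p,q\}$. The difference of two such forms has $\ell_1$-norm at most $qm$. Thus all comparisons keep their outcomes, ties included, and the answer is unchanged.

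Finally, replace $k$ by $\min\{k,|E(G')|\}$. Each of the $m$ entries of $\bar x$ has $\Oh(m^3)$ bits, so the whole instance has $\Oh(m^4)$ bits.
\end{proof}

The first assertion does not need $\beta$ to be fixed. Simulating the agent for every set of at most $k$ arcs of $G'$ therefore gives an explicit form of the single-exponential bound of~\cite{BDFGI}.

\begin{corollary}
\mtpathdel, and in particular \tpathdel, can be decided in time $32^{\fes(G)}\cdot|I|^{\Oh(1)}$, where $|I|$ is the length of the input.
\end{corollary}

\section{Conclusion}
Between two consecutive marked vertices, the principal needs to know only the total weight of the tasks, the largest remaining distance the agent will tolerate, and whether one of the tasks is prescribed. Together with a degree count, this yields an instance with at most $4\fes(G)+2$ vertices. Almost all of our bound on the bit size is spent on the weights and rewards. We leave open whether its exponent $4$ can be lowered for fixed $\beta$.

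\end{document}
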